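# Tensor Anchors for $\ell_r$-Constrained Sparse PCA: An $O(d^{1/16+\varepsilon})$-Approximation of the $2\to4$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse principal component analysis (PCA) under an $\ell_r$ constraint, $1<r<2$, with no model for the data. For a covariance matrix $AA^T$ with $A\in\mathbb R^{p\times d}$, this is the problem of computing the $2\to q$ norm of $A$, where $1/r+1/q=1$. To our knowledge, the best polynomial-time approximation factor in terms of $d$ is $d^{1/4-1/(2q)}$. For every fixed even $q\ge4$ and fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with factor $O(d^{1/8-1/(4q)+\varepsilon})$. For $q=4$, the exponent of $d$ falls from $1/8$ to $1/16+\varepsilon$, and the factor is also $O(p^{1/32+\varepsilon})$.

The algorithm follows the two-stage design of anchored sparse PCA. Its anchor is a tensor built from cycles of covariances, so the solution needs no large entry. The bound has a constant-degree sum-of-squares certificate. As an application, in any $d$-dimensional subspace that contains a nonzero $k$-sparse vector, we find a unit vector $w$ of effective sparsity $\|w\|_4^{-4}=O(kd^{1/4+\varepsilon})$.

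## 1. Introduction

Sparse PCA looks for a direction of large variance that involves few variables (Johnstone & Lu, 2009). Iterative methods perform well once they have a starting point correlated with the solution (Yuan & Zhang, 2013), so initialization is the main difficulty.

Cai, Xian & Ying (2025) initialize with one column of the empirical covariance matrix. We call the selected variable an *anchor*. In the single-spiked model, their two-stage method estimates a $k$-sparse spike $v$ of strength $\lambda$ from $O(k\log p)$ samples when $\lambda\|v\|_\infty$ exceeds a constant. This condition ensures that some variable is a good anchor, and they ask whether it can be relaxed. We investigate what the two-stage design can achieve on arbitrary data, where no variable need be a good anchor.

Let $\hat\Sigma=AA^T$, where $A\in\mathbb R^{p\times d}$ has rows $a_1,\dots,a_p$. For samples $x_1,\dots,x_n$, one may take $A=n^{-1/2}[x_1,\dots,x_n]$ and $d=n$. We consider

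$$\max_w\; w^T\hat\Sigma w,\quad\text{subject to }\|w\|_r\le1, \tag{1}$$

with $1<r<2$. The constraint favors sparse and compressible loadings without prescribing their sparsity. For $q=r/(r-1)$, the value of (1) is $N^2$, where

$$N:=\|A\|_{2\to q}=\max_{\|y\|_2=1}\|Ay\|_q. \tag{2}$$

The norm (2) matters well beyond (1). If $A$ has orthonormal columns and $q=4$, it measures the most concentrated vector in a subspace, which is the criterion behind rotation methods in factor analysis (Kaiser, 1958). If the rows of $A$ are observations, it measures their largest directional $q$-th moment. It is also closely tied to small-set expansion and quantum separability (Barak et al., 2012).

The approximability of (2) is poorly understood. Known hardness results exclude only subpolynomial factors (Barak et al., 2012). For $q=4$, an elementary spectral method gives the factor $d^{1/4}$, and Hopkins & Tiegel (2026) recently improved it to $d^{1/8}$. Their candidate solutions are also generated from individual rows of $A$. We are led to the following question:

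*When no single variable is a good anchor, can a better anchor be computed in polynomial time?*

We show that it can, if the anchor may be a tensor. Our anchor sums products of covariances around cycles of variables. Either a short list of explicit directions already contains a good solution of (2), or this tensor has large overlap with a tensor power of the optimizer. In the second case, one spectral step turns the overlap into a good solution.

Our guarantees are worst-case approximation factors for even $q$. They do not lower the sample complexity of flat spikes in the Gaussian single-spiked model, for which there is evidence of a computational barrier (Berthet & Rigollet, 2013).

### 1.1. Contributions

Fix an even $q\ge4$ and $\varepsilon>0$, and let $D=\min\{d,p^{2/q}\}$.

- We give a deterministic polynomial-time algorithm that solves (2) within a factor $O(D^{1/8-1/(4q)+\varepsilon})$ for every matrix $A$. Up to $\varepsilon$, this halves the exponent of Hopkins & Tiegel (2026) for every even $q$. Problem (1) is solved within the square of this factor.

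- The algorithm also returns an upper bound on $N$ within the same factor, with a sum-of-squares proof of degree depending only on $q$ and $\varepsilon$.

- We apply the algorithm to sparsity-penalized PCA, to sparse vectors in arbitrary subspaces, and to covariance estimation from corrupted samples with bounded $q$-th moments. For subspaces, the loss in effective sparsity is $O(d^{1/4+\varepsilon})$. Barak, Kelner & Steurer (2014) obtained $O(d^{1/3})$ when the sparse vector is Boolean.

**Notations:** $\|\cdot\|_2$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_q$ is the entrywise $\ell_q$ norm. The spectral norm is $\|\cdot\|_{\rm op}$. We write $[p]=\{1,\dots,p\}$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. For $I=(i_1,\dots,i_L)\in[p]^L$, let $a_I=a_{i_1}\otimes\cdots\otimes a_{i_L}$ and $z_I=z_{i_1}\cdots z_{i_L}$. The tensor $A^{\otimes L}H$ has entries $\langle a_I,H\rangle$. The operator $T_k$ keeps $k$ entries of largest magnitude and sets the others to zero. Finally, $\operatorname{dist}(v,w)=\min_\pm\|v\pm w\|_2$.

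## 2. Preliminaries and Related Work

We first describe how tensors produce candidate solutions, and then discuss earlier algorithms.

### 2.1. Preliminaries

Throughout, $A\ne0$, $q\ge4$ is even, and $s=q-2$.

Solutions of (2) give solutions of (1). For a unit vector $u$, set $w_j=\langle a_j,u\rangle^{q-1}/\|Au\|_q^{q-1}$. Then $\|w\|_r=1$ and
$$w^T\hat\Sigma w\ge\langle w,Au\rangle^2=\|Au\|_q^2 .$$
We therefore work with (2). The *value* of a finite list $\mathcal L\subset\mathbb R^d$ is
$$\operatorname{val}(\mathcal L)=\max_{u\in\mathcal L\setminus\{0\}}\frac{\|Au\|_q}{\|u\|_2}.$$

View $H\in(\mathbb R^d)^{\otimes L}$ as a multilinear form. Its list of *fibers*, denoted by $\mathcal F(H)$, consists of the vectors
$$H(a_{i_1},\dots,a_{i_{t-1}},\,\cdot\,,e_{b_{t+1}},\dots,e_{b_L})\in\mathbb R^d, \tag{3}$$
over all positions $t\in[L]$ and all indices. There are at most $L\max\{p,d\}^{L-1}$ of them. Lemma A.1 shows that
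$$\|A^{\otimes L}H\|_q\le\operatorname{val}(\mathcal F(H))^L\,\|H\|_2 . \tag{4}$$
Hence a solution for $A^{\otimes L}$ can be rounded to a solution for $A$ with no loss per copy. This is a constructive reading of the classical tensorization of hypercontractive inequalities (Bonami, 1970; Beckner, 1975).

### 2.2. Related Work

**Anchored methods.** Chan, Papailiopoulos & Rubinstein (2016) showed that truncating columns of $\hat\Sigma$ approximates $k$-sparse PCA within $\sqrt k$. Cai, Xian & Ying (2025) analyzed a single column in the spiked model. Xu, Wang & Eldar (2025) grow the selected support iteratively and obtain bounds that depend on all magnitudes of the spike. These works prescribe the sparsity $k$. Our results give no new factor for that formulation.

**The $2\to q$ norm.** In terms of $p$, interpolation gives the factor $p^{1/8}$ for $q=4$ (Steinberg, 2005). Guth, Maldague & Urschel (2025) reached $p^{1/12}$ by also testing the rows of $A$.

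The closest work is that of Hopkins & Tiegel (2026). They test basis vectors, rows, and leading eigenvectors of reweighted second-moment matrices, and obtain $d^{1/4-1/(2q)}$. They also give sum-of-squares certificates and applications to robust estimation. We follow their strategy of bounding the norm by the value of an explicit list, and our second stage is a tensor form of their reweighting step.

Stronger guarantees are known in other settings. There are additive approximations (Brandão & Harrow, 2015; Anderson, Bakshi & Hopkins, 2026), and the moments of subgaussian distributions have dimension-free certificates (Diakonikolas et al., 2025).

**Tensor methods.** Contractions of several copies of a moment tensor underlie spectral algorithms for random instances (Hopkins et al., 2016; Moitra & Wein, 2019). Testing two copies of a map on the identity tensor is a familiar device in quantum information (Hayden & Winter, 2008). Our contribution is to use a long cycle as an anchor and to bound its norm for every input, with (4) taking the place of concentration.

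## 3. Main Results

Section 3.1 presents the algorithms, Section 3.2 bounds their cost, and Section 3.3 states their guarantees.

### 3.1. Proposed Algorithms

Algorithm 1 constructs the anchor. Algorithm 2 refines it and rounds the result.

#### 3.1.1. Anchor Construction

We begin by quantifying what an anchor is worth. Fix a maximizer $y_*$ of (2). For a nonzero tensor $H$ of order $L$, define its *overlap per copy* and its *refinement matrix* by
$$\alpha(H)=\left(\frac{|\langle H,y_*^{\otimes L}\rangle|}{\|H\|_2}\right)^{1/L},\qquad M(H)=\sum_{I\in[p]^L}\langle a_I,H\rangle^s\,a_Ia_I^T . \tag{5}$$
The matrix $M(H)$ is positive semidefinite. It emphasizes the tuples of variables that correlate with $H$.

**Proposition 3.1.** *Let $H\neq0$, and let $h$ be a unit leading eigenvector of $M(H)$. Any list containing $\mathcal F(H)\cup\mathcal F(h)$ has value at least $N\,\alpha(H)^{s/q}$.*

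The proof is in Appendix A.2. Table 1 applies the proposition to four anchors. The first three recover the known factors. Since $Aa_j$ is the $j$-th column of $\hat\Sigma$, the second anchor is the kind used by Cai, Xian & Ying (2025).

| Anchor | Lower bound on $\alpha$ | Resulting bound on $R$ |
|---|---|---|
| Best basis vector | $d^{-1/2}$ | $d^{1/4}$ |
| Best row $a_j$ | $R\,D^{-1/2}$ | $D^{1/6}\le p^{1/12}$ |
| Identity matrix | $d^{-1/4}$ | $d^{1/8}$ |
| Cycle tensor (6) | $R^2D^{-1/4-1/(2m)}$ | $D^{1/16+1/(8m)}$ |

*Table 1.* Anchors for $q=4$. Here $R=N/\operatorname{val}(\mathcal L)$, where $\mathcal L$ also contains the basis vectors and the rows. The second line uses Lemma A.2. The last uses Theorem 3.2 and the list of Algorithm 2.

To improve on the identity, consider the positive semidefinite matrix
$$U(y)=\sum_{j=1}^p\langle a_j,y\rangle^s\,a_ja_j^T .$$
Since $y_*^TU(y_*)y_*=N^q$, we have $\operatorname{tr}U(y_*)^m\ge N^{qm}$. This trace is a polynomial in $y_*$ whose coefficients are known. Indeed, $\operatorname{tr}U(y)^m=\langle\Psi,y^{\otimes sm}\rangle$ for the *cycle tensor*
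$$\Psi=\sum_{j_1,\dots,j_m}\hat\Sigma_{j_1j_2}\hat\Sigma_{j_2j_3}\cdots\hat\Sigma_{j_mj_1}\;a_{j_1}^{\otimes s}\otimes\cdots\otimes a_{j_m}^{\otimes s}. \tag{6}$$

The norm of $\Psi$ is governed by one $d^2\times d^2$ matrix. We have $\|\Psi\|_2^2=\operatorname{tr}G^m$, where
$$G=\sum_{j,j'}\hat\Sigma_{jj'}^{\,s}\,(a_j\otimes a_{j'})(a_j\otimes a_{j'})^T . \tag{7}$$
Here $\hat\Sigma_{jj'}^{\,s}$ is the $s$-th power of an entry.

This gives two cases. If $G$ has a large eigenvalue, the fibers of its eigenvector contain a good solution. Otherwise $\Psi$ has small norm, and hence large overlap with $y_*^{\otimes sm}$.

---
**Algorithm 1** Cycle anchor

**Input:** Matrix $A$, even integer $q\ge4$, even cycle length $m\ge2$

1. Form $\Psi$ and $G$ by (6) and (7).
2. Find a unit leading eigenvector $g$ of $G$, viewed as a tensor of order two.
3. Set $\mathcal L_0=\{e_1,\dots,e_d\}\cup\{a_1,\dots,a_p\}\cup\mathcal F(g)$.

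**Output:** $\Psi$ and $\mathcal L_0$

---

#### 3.1.2. Two-Stage Algorithm

The second stage applies Proposition 3.1 to $\Psi$. The algorithm need not decide which of the two cases holds, because it compares the candidates from both.

---
**Algorithm 2** Two-stage algorithm with a tensor anchor

**Input:** Matrix $A$, even integer $q\ge4$, even cycle length $m\ge2$

*// Initialization stage:*

1. Obtain $\Psi$ and $\mathcal L_0$ from Algorithm 1, and set $L=sm$.

*// Refinement stage:*

2. Form $M=M(\Psi)$ by (5), and find a unit leading eigenvector $h$.
3. Set $\mathcal L=\mathcal L_0\cup\mathcal F(\Psi)\cup\mathcal F(h)$.
4. Normalize a vector attaining $\operatorname{val}(\mathcal L)$, and call it $\hat u$.

**Output:** $\hat u$ and $\kappa=\|M\|_{\rm op}^{1/(2L)}$

---

### 3.2. Computational Costs

The tensor $\Psi$ is a sum of $p^m$ terms with $d^L$ entries each. The matrix $M$ is a sum of $p^L$ rank-one matrices of order $d^L$. The list $\mathcal L$ has $O(L(p+d)^{L-1})$ vectors. The total cost is therefore $(p+d)^{O(qm)}$, which is polynomial for fixed $q$ and $m$.

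We state the results with exact eigenvectors. For rational input, Remark A.4 gives a deterministic implementation in polynomial bit complexity that increases the approximation factor by less than a factor of two.

### 3.3. Theoretical Results

The first theorem relates the quality of the anchor to the value of the initial list.

**Theorem 3.2** (Cycle anchor). *Let $A\in\mathbb R^{p\times d}$ be nonzero, and let $q\ge4$ and $m\ge2$ be even. For every $\beta\ge\operatorname{val}(\mathcal L_0)$, the output of Algorithm 1 satisfies*
$$\alpha(\Psi)^s\ge\left(\frac N\beta\right)^qD^{-s/4-1/m}.$$

The proof is in Appendix A.3. The further $\operatorname{val}(\mathcal L_0)$ is from the optimum, the better the guarantee on the anchor. Combining this with Proposition 3.1 gives the main result.

**Theorem 3.3** (Two-stage algorithm). *Let $A\in\mathbb R^{p\times d}$ be nonzero, and let $q\ge4$ and $m\ge2$ be even. Set*
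$$\Gamma=\min\{d,\,p^{2/q}\}^{\frac18-\frac1{4q}+\frac1{2qm}}.$$
*In time $(p+d)^{O(qm)}$, Algorithm 2 returns a unit vector $\hat u$ and a number $\kappa$ such that*
$$\|A\hat u\|_q\le\|A\|_{2\to q}\le\kappa^{1/q}\le\Gamma\,\|A\hat u\|_q . \tag{8}$$
*Consequently, Problem (1) is solved within a factor $\Gamma^2$.*

The proof is in Appendix A.4. Taking $m\ge1/(2q\varepsilon)$ gives the factor stated in Section 1.1. For $q=4$, the choice $m=4$ already gives $d^{3/32}$, which is below the previous $d^{1/8}$. As $m$ grows, the exponents of $d$ and $p$ approach $1/16$ and $1/32$.

**Theorem 3.4** (Certificate). *Under the assumptions of Theorem 3.3, there are a sum of squares $S(y)$ and a polynomial $Q(y)$ such that*
$$\kappa-\|Ay\|_q^q=S(y)+(\|y\|_2^2-1)\,Q(y).$$
*Both terms on the right have degree at most $2q(q-2)m+2$.*

The proof is in Appendix A.5. Since $\kappa\le\Gamma^qN^q$, the sum-of-squares relaxation of this degree also approximates $\|A\|_{2\to q}$ within $\Gamma$ for every $A$.

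## 4. Applications

The running time makes our contribution theoretical, and we report no experiments. We give three consequences instead, with proofs in Appendix B.

### 4.1. Sparsity Chosen from the Data

Let $\lambda_k$ be the largest value of $w^T\hat\Sigma w$ over $k$-sparse unit vectors.

**Corollary 4.1.** *Under the assumptions of Theorem 3.3, there is an $\ell\in[p]$ for which $w=T_\ell(A\hat u)/\|T_\ell(A\hat u)\|_2$ satisfies*
$$\frac{w^T\hat\Sigma w}{\ell^{1-2/q}}\ge\frac1{\Gamma^2(1+\log p)^{2/q}}\,\max_k\frac{\lambda_k}{k^{1-2/q}}.$$

One finds $\ell$ by trying all values. With $n$ samples and $q=4$, this approximates $\max_k\lambda_k/\sqrt k$ within $O(\min\{n^{1/8+\varepsilon},p^{1/16+\varepsilon}\}\sqrt{\log p})$.

### 4.2. Sparse Vectors in Arbitrary Subspaces

A principal subspace may mix a sparse loading vector with other directions. Let $V\subset\mathbb R^p$ have dimension $d$, and let $P_V$ be the orthogonal projection onto it. Run Algorithm 2 with $q=4$ on an orthonormal basis $A$ of $V$, and set $w=A\hat u$. We measure the effective sparsity of a unit vector by $\|w\|_4^{-4}$, which equals $k$ for a flat $k$-sparse vector.

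**Corollary 4.2.** *Let $v$ be a $k$-sparse unit vector.*

*(a) If $\|P_Vv\|_2^2\ge\theta>0$, then $\|w\|_4^{-4}\le\Gamma^4k/\theta^2$.*

*(b) Suppose that $v\in V$, and that every unit vector $v'\in V$ orthogonal to $v$ satisfies $\|v'\|_4^4\le B/p$. If $\delta:=\Gamma(Bk/p)^{1/4}\le1/6$, then*
$$\operatorname{dist}\!\left(v,\frac{T_k(w)}{\|T_k(w)\|_2}\right)\le6\delta .$$

Thus a sparse vector is recovered among delocalized nuisance directions once $k\ll p/(Bd^{1/4+\varepsilon})$. These directions need not be random, and there is no condition on $\|v\|_\infty$. The factor of Hopkins & Tiegel (2026) would give $k\ll p/(B\sqrt d)$ in the same argument.

### 4.3. Covariance Estimation from Corrupted Samples

**Corollary 4.3.** *Fix even $q\ge4$ and $m\ge2$. Suppose that $x_1,\dots,x_n\in\mathbb R^p$ satisfy $\frac1n\sum_i\langle x_i,u\rangle^q\le\sigma^q$ for all unit $u$, with $\sigma$ known. Let an adversary replace at most $\eta n$ of them. From the corrupted samples, one can compute in polynomial time a matrix $\tilde\Sigma$ with*
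$$\Big\|\tilde\Sigma-\frac1n\sum_ix_ix_i^T\Big\|_{\rm op}\le2\sigma^2\,p^{\frac14-\frac1{2q}+\frac1{qm}}\,\eta^{1-2/q}.$$

With bounded fourth moments, the error is $O(\sigma^2p^{1/8+\varepsilon}\sqrt\eta)$. The previous approximation factor gives $p^{1/4}$ in place of $p^{1/8+\varepsilon}$.

## 5. Conclusions

The two-stage approach to sparse PCA extends to arbitrary data once the anchor is allowed to be a tensor. The cycle anchor halves the best known approximation exponent for the $2\to q$ norm, up to an arbitrarily small loss, for every even $q\ge4$. The same holds for the corresponding $\ell_r$-constrained problem.

Two questions remain. First, we do not know whether the exponent can be made arbitrarily small. By Proposition 3.1, it would suffice to compute an anchor of bounded order with overlap $d^{-\varepsilon}$ per copy. Second, our construction uses that $q$ is an even integer, and we have not extended it to other exponents.

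## References

Anderson, P., Bakshi, A., and Hopkins, S. B. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

Barak, B., Kelner, J., and Steurer, D. Rounding sum-of-squares relaxations. *STOC*, 2014.

Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

Brandão, F. and Harrow, A. Estimating operator norms using covering nets. Preprint, 2015.

Cai, J.-F., Xian, Z., and Ying, J. Fast and provable algorithms for sparse PCA with improved sample complexity. *ICML*, 2025.

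Chan, S. O., Papailiopoulos, D., and Rubinstein, A. On the approximability of sparse PCA. *COLT*, 2016.

Diakonikolas, I., Hopkins, S. B., Pensia, A., and Tiegel, S. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

Guth, L., Maldague, D., and Urschel, J. Estimating the matrix $p\to q$ norm. *SIAM Journal on Matrix Analysis and Applications*, 2025.

Hayden, P. and Winter, A. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. *Communications in Mathematical Physics*, 2008.

Hopkins, S. B., Schramm, T., Shi, J., and Steurer, D. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

Hopkins, S. B. and Tiegel, S. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

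Johnstone, I. M. and Lu, A. Y. On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 2009.

Kaiser, H. F. The varimax criterion for analytic rotation in factor analysis. *Psychometrika*, 1958.

Moitra, A. and Wein, A. S. Spectral methods from tensor networks. *STOC*, 2019.

Steinberg, D. Computation of matrix norms with applications to robust optimization. Master's thesis, Technion, 2005.

Xu, M., Wang, J., and Eldar, Y. C. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025.

Yuan, X.-T. and Zhang, T. Truncated power method for sparse eigenvalue problems. *JMLR*, 2013.

# A. Proofs

Appendix A.1 collects three lemmas. Appendices A.2 to A.5 prove Proposition 3.1 and Theorems 3.2 to 3.4, in that order. We repeatedly use Hölder's inequality in the form
$$\sum_i b_i^s\,c_i^2\le\|b\|_q^s\,\|c\|_q^2 , \tag{9}$$
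which holds because $s+2=q$.

## A.1. Technical Lemmas

The first lemma justifies rounding by fibers.

**Lemma A.1.** *Let $H\in(\mathbb R^d)^{\otimes L}$. If $\|A\xi\|_q\le\beta\|\xi\|_2$ for all $\xi\in\mathcal F(H)$, then $\|A^{\otimes L}H\|_q\le\beta^L\|H\|_2$.*

*Proof.* For $I\in[p]^t$, let $H_I$ be the contraction of the first $t$ positions of $H$ with $a_I$. Set $\Phi_t=\sum_{I\in[p]^t}\|H_I\|_2^q$. Then $\Phi_0=\|H\|_2^q$ and $\Phi_L=\|A^{\otimes L}H\|_q^q$.

Fix $I\in[p]^{t-1}$. Let $\xi_b$, for $b\in[d]^{L-t}$, be the fibers (3) with prefix $I$. The triangle inequality in $\ell_{q/2}$ gives
$$
\begin{aligned}
\sum_j\|H_{(I,j)}\|_2^q
&=\sum_j\Big(\sum_b\langle a_j,\xi_b\rangle^2\Big)^{q/2}
\le\Big(\sum_b\|A\xi_b\|_q^2\Big)^{q/2}\\
&\le\beta^q\Big(\sum_b\|\xi_b\|_2^2\Big)^{q/2}
=\beta^q\|H_I\|_2^q .
\end{aligned}
$$
Summing over $I$ yields $\Phi_t\le\beta^q\Phi_{t-1}$, and the claim follows by induction. $\square$

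The second lemma records what is learned by testing basis vectors and rows. Estimates of this kind also appear in Hopkins & Tiegel (2026).

**Lemma A.2.** *Suppose that $\|Au\|_q\le\beta\|u\|_2$ for $u\in\{e_1,\dots,e_d,a_1,\dots,a_p\}$. Then*
$$\sum_j\|a_j\|_2^q\le\beta^qD^{q/2}\qquad\text{and}\qquad\|\hat\Sigma\|_q\le\beta^2D^{1/2}.$$

*Proof.* We have $\|a_j\|_2^2\le\|Aa_j\|_q\le\beta\|a_j\|_2$. Hence $\sum_j\|a_j\|_2^q\le p\beta^q$. The triangle inequality in $\ell_{q/2}$ also gives
$$\Big(\sum_j\|a_j\|_2^q\Big)^{2/q}\le\sum_{i=1}^d\|Ae_i\|_q^2\le d\beta^2 .$$
Together, these bounds prove the first claim. For the second,
$$\|\hat\Sigma\|_q^q=\sum_j\|Aa_j\|_q^q\le\beta^q\sum_j\|a_j\|_2^q\le\beta^{2q}D^{q/2}.\qquad\square$$

The third lemma is needed only for the certificate.

**Lemma A.3.** *For even $t\ge2$, the polynomial $b^t-t\,bc^{t-1}+(t-1)c^t$ is a sum of squares of forms in $(b,c)$.*

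*Proof.* It is nonnegative because $b\mapsto b^t$ is convex. Every nonnegative binary form is a sum of squares. $\square$

## A.2. Proof of Proposition 3.1

*Proof.* Let $\beta$ be the value of the list. Write $Y=y_*^{\otimes L}$, $z=Ay_*$ and $\psi_I=\langle a_I,H\rangle$. We bound $\|M(H)\|_{\rm op}$ from both sides.

By (9) and Lemma A.1, applied to $H$ and to $h$,
$$\|M(H)\|_{\rm op}=\sum_I\psi_I^s\langle a_I,h\rangle^2\le\|A^{\otimes L}H\|_q^s\,\|A^{\otimes L}h\|_q^2\le\beta^{qL}\|H\|_2^s. \tag{10}$$

The Lagrange condition for (2) is $\sum_jz_j^{q-1}a_j=N^qy_*$. Taking its $L$-th tensor power and pairing with $H$ gives
$$\sum_Iz_I^{q-1}\psi_I=N^{qL}\langle H,Y\rangle .$$
Since $2+q(s-1)=s(q-1)$, we can write
$$|z_I|^{q-1}|\psi_I|=(z_I^2\psi_I^s)^{1/s}\,(z_I^q)^{(s-1)/s}.$$
Moreover, $\sum_Iz_I^q=N^{qL}$ and $\sum_Iz_I^2\psi_I^s=\langle Y,M(H)Y\rangle$. Hölder's inequality now gives
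$$N^{qLs}\langle H,Y\rangle^s\le\langle Y,M(H)Y\rangle\,N^{qL(s-1)}.$$
As $Y$ is a unit vector, we conclude that
$$\|M(H)\|_{\rm op}\ge N^{qL}\langle H,Y\rangle^s. \tag{11}$$
Inequalities (10) and (11) imply $\beta^{qL}\ge N^{qL}\alpha(H)^{sL}$. $\square$

## A.3. Proof of Theorem 3.2

The proof has three steps. We bound the correlation of $\Psi$ with the optimizer, bound the norm of $\Psi$, and take the ratio. Recall that $L=sm$.

*Step 1: Estimating $\langle\Psi,y_*^{\otimes L}\rangle$.* For any vectors $b_1,\dots,b_m$,
$$\operatorname{tr}(b_1b_1^T\cdots b_mb_m^T)=\langle b_1,b_2\rangle\cdots\langle b_m,b_1\rangle. \tag{12}$$
Expanding $U(y)^m$ and applying (12) shows that $\langle\Psi,y^{\otimes L}\rangle=\operatorname{tr}U(y)^m$ for every $y$. The matrix $U(y_*)$ is positive semidefinite and has an eigenvalue at least $N^q$. Therefore
$$\langle\Psi,y_*^{\otimes L}\rangle\ge N^{qm}. \tag{13}$$
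In particular, $\Psi\ne0$.

*Step 2: Estimating $\|\Psi\|_2$.* With the convention $j_{m+1}=j_1$ and $j'_{m+1}=j'_1$,
$$\|\Psi\|_2^2=\sum_{J,J'\in[p]^m}\ \prod_{l=1}^m\hat\Sigma_{j_lj_{l+1}}\,\hat\Sigma_{j'_lj'_{l+1}}\,\hat\Sigma_{j_lj'_l}^{\,s}=\operatorname{tr}G^m .$$
The last equality is (12) for the vectors $a_{j_l}\otimes a_{j'_l}$.

The matrix $G$ is positive semidefinite because $s$ is even. Since $\mathcal F(g)\subset\mathcal L_0$, inequality (9) and Lemmas A.1 and A.2 give
$$\|G\|_{\rm op}=\sum_{j,j'}\hat\Sigma_{jj'}^{\,s}\langle a_j\otimes a_{j'},g\rangle^2\le\|\hat\Sigma\|_q^s\,\|A^{\otimes2}g\|_q^2\le\beta^{2q}D^{s/2}. \tag{14}$$
Similarly, (9) and Lemma A.2 give
$$\operatorname{tr}G=\sum_{j,j'}\hat\Sigma_{jj'}^{\,s}\|a_j\|_2^2\|a_{j'}\|_2^2\le\|\hat\Sigma\|_q^s\Big(\sum_j\|a_j\|_2^q\Big)^{4/q}\le\beta^{2q}D^{s/2+2}.$$
Using $\operatorname{tr}G^m\le\|G\|_{\rm op}^{m-1}\operatorname{tr}G$, we obtain
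$$\|\Psi\|_2\le\beta^{qm}D^{sm/4+1}. \tag{15}$$

*Step 3: Combining the estimates.* By (13) and (15),
$$\alpha(\Psi)^{sm}\ge(N/\beta)^{qm}D^{-sm/4-1}.$$
Taking $m$-th roots proves the theorem. $\square$

## A.4. Proof of Theorem 3.3

*Proof.* Let $\beta=\operatorname{val}(\mathcal L)=\|A\hat u\|_q$. The first inequality in (8) follows from the definition of $N$.

By (11) and (13),
$$\|M\|_{\rm op}\ge N^{qL}N^{qms}=N^{2qL}.$$
Hence $\kappa\ge N^q$, which is the second inequality.

The list $\mathcal L$ contains $\mathcal L_0$, $\mathcal F(\Psi)$ and $\mathcal F(h)$. Thus both (10) and (15) apply, and
$$\|M\|_{\rm op}\le\beta^{qL}\big(\beta^{qm}D^{sm/4+1}\big)^s=\beta^{2qL}D^{sL/4+s}.$$
Taking the $2qL$-th root gives
$$\kappa^{1/q}\le\beta\,D^{\frac s{8q}+\frac1{2qm}}=\Gamma\beta .$$
This proves (8). The running time was bounded in Section 3.2, and the statement about (1) follows from Section 2.1. $\square$

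*Remark* A.4. It suffices that $g$ and $h$ have Rayleigh quotient at least half of the largest eigenvalue. The upper bounds (14) and (10) then double. This multiplies $\Gamma$ by at most $2^{1/(4q)+1/(2qL)}<2$.

Such vectors can be computed exactly. For a nonzero positive semidefinite matrix $B$ of order $\nu$,
$$\max_{i:\,Be_i\ne0}\frac{e_i^TB^{2t+1}e_i}{e_i^TB^{2t}e_i}\ge\frac{\operatorname{tr}B^{2t+1}}{\operatorname{tr}B^{2t}}\ge\Big(\frac{\operatorname{tr}B^{2t}}\nu\Big)^{1/(2t)}\ge\nu^{-1/(2t)}\|B\|_{\rm op}.$$
So some column of $B^t$ works for $t=1+\lceil\log_2\nu\rceil$. Fibers need no normalization, and candidates can be compared through the $q$-th powers of their values. For rational $A$, the selection of $\hat u$ therefore uses only rational numbers of polynomial length.

## A.5. Proof of Theorem 3.4

For polynomials in $y$, write $P\succeq P'$ if $P-P'$ is a sum of squares plus a multiple of $\|y\|_2^2-1$. This relation is transitive. It is preserved under addition and under multiplication by sums of squares. Define
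$$z=Ay,\qquad f=\sum_jz_j^q,\qquad y'=\sum_jz_j^{q-1}a_j,\qquad z'=Ay',$$
and
$$\phi=y^TU(y')\,y=\sum_jz_j^2(z'_j)^s.$$
Both $f$ and $\phi$ are sums of squares. We reprove the lower bound on $M$ with $y'$ in place of the Lagrange condition.

*Step 1: $\phi\succeq f^{s+1}$.* Since $\langle y',y\rangle=f$,
$$\|y'\|_2^2-f^2=\|y'-fy\|_2^2-f^2(\|y\|_2^2-1)\succeq0 .$$
Apply Lemma A.3 with $(t,b,c)=(s,z'_j,fz_j)$, multiply by $z_j^2$, and sum over $j$. Because $\sum_jz_j^{q-1}z'_j=\|y'\|_2^2$, we get
$$\phi\succeq s f^{s-1}\|y'\|_2^2-(s-1)f^{s+1}\succeq f^{s+1}.$$

*Step 2: $\langle\Psi,y'^{\otimes L}\rangle\succeq f^{(s+1)m}$.* Let $W=U(y')$. The Cauchy–Schwarz inequality has a sum-of-squares proof. Applying it to each row of $W^{m/2}$ gives
$$\operatorname{tr}W^m=\|W^{m/2}\|_2^2\succeq\|W^{m/2}y\|_2^2=y^TW^my .$$
Next, substitute the commuting symmetric matrices $W$ and $\phi I_d$ into Lemma A.3 with $t=m$. Evaluating the resulting quadratic form at $y$ gives
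$$y^TW^my\succeq m\phi^m-(m-1)\phi^m=\phi^m .$$
Finally, $\phi^m-f^{(s+1)m}$ equals $\phi-f^{s+1}$ times a sum of products of powers of $\phi$ and $f$. Step 1 therefore yields
$$\langle\Psi,y'^{\otimes L}\rangle=\operatorname{tr}W^m\succeq f^{(s+1)m}.$$

*Step 3: $\kappa\succeq f$.* Let $Y=y^{\otimes L}$ and $\psi_I=\langle a_I,\Psi\rangle$. Apply Lemma A.3 with $(t,b,c)=(s,\psi_I,f^mz_I)$, multiply by $z_I^2$, and sum over $I$. We have $\sum_Iz_I^{q-1}\psi_I=\langle\Psi,y'^{\otimes L}\rangle$ and $\sum_Iz_I^q=f^L$. Hence, by Step 2,
$$\langle Y,MY\rangle\succeq s f^{m(s-1)}\langle\Psi,y'^{\otimes L}\rangle-(s-1)f^{2L}\succeq f^{2L}.$$
The matrix $\kappa^{2L}I-M$ is positive semidefinite, so $\kappa^{2L}\succeq\langle Y,MY\rangle$. One more use of Lemma A.3 gives
$$\kappa^{2L}\succeq f^{2L}\succeq2L\kappa^{2L-1}f-(2L-1)\kappa^{2L}.$$
Since $\kappa>0$, this proves $\kappa\succeq f$.

The identities in Steps 1, 2 and 3 have degrees at most $q(s+1)+2$, $q(s+1)m+2$ and $2qL+2$, respectively. $\square$

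# B. Proofs of the Applications

## B.1. Proof of Corollary 4.1

*Proof.* A $k$-sparse unit vector $v$ has $\|v\|_r^2\le k^{1-2/q}$. Hence $\lambda_k/k^{1-2/q}\le N^2$ for every $k$.

Let $z=A\hat u$, with magnitudes $z_{(1)}\ge\cdots\ge z_{(p)}$. Since $\sum_{\ell\le p}1/\ell\le1+\log p$, some $\ell$ satisfies $\ell z_{(\ell)}^q\ge\|z\|_q^q/(1+\log p)$. For this $\ell$,
$$w^T\hat\Sigma w\ge\langle w,z\rangle^2\ge\ell z_{(\ell)}^2\ge\frac{\ell^{1-2/q}\|z\|_q^2}{(1+\log p)^{2/q}}.$$
The claim follows because $\|z\|_q\ge N/\Gamma$ by Theorem 3.3. $\square$

## B.2. Proof of Corollary 4.2

*Proof.* (a) The unit vector $u=P_Vv/\|P_Vv\|_2$ satisfies $\langle u,v\rangle^2\ge\theta$. Its squared entries on the support of $v$ therefore sum to at least $\theta$. Thus $N^4\ge\|u\|_4^4\ge\theta^2/k$, and Theorem 3.3 gives the claim.

(b) Write $w=cv+e$, where $e\in V$ is orthogonal to $v$ and $\|e\|_2\le1$. Since $\|v\|_4\ge k^{-1/4}$,
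$$\|e\|_4\le(B/p)^{1/4}=\delta k^{-1/4}/\Gamma\le\delta\|v\|_4/\Gamma .$$
Theorem 3.3 gives $\|w\|_4\ge\|v\|_4/\Gamma$, so $|c|\ge(1-\delta)/\Gamma$. For $b=w/c$, it follows that
$$\|b-v\|_4\le\frac\delta{1-\delta}\,k^{-1/4}.$$

Let $\Lambda$ be the union of the supports of $v$ and $T_k(b)$, so that $|\Lambda|\le2k$. The vector $T_k(b)$ is a best $k$-sparse approximation to the restriction $b_\Lambda$. Hence
$$\|T_k(b)-v\|_2\le2\|b_\Lambda-v\|_2\le2(2k)^{1/4}\|b-v\|_4\le3\delta .$$
Normalization at most doubles the distance to a unit vector, which proves (b). $\square$

## B.3. Proof of Corollary 4.3

*Proof.* We combine Algorithm 2 with the filtering method of Diakonikolas et al. (2016). Let $\tilde x_i$ be the observed samples, and let $\Gamma_0=p^{1/8-1/(4q)+1/(2qm)}$. Start with weights $\omega_i=1$ and repeat the following steps.

1. Form the matrix with rows $(\omega_i/n)^{1/q}\tilde x_i$, and stop if it is zero. Otherwise run Algorithm 2 on it and set $\tau_i=\langle\tilde x_i,\hat u\rangle^q$.
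2. If $\sum_i\omega_i\tau_i\le2n\sigma^q$, stop.
3. Otherwise multiply each positive weight by $1-\tau_i/\tau_{\max}$, where $\tau_{\max}=\max\{\tau_i:\omega_i>0\}$.

Each update sets some weight to zero, so there are at most $n$ updates. The output is $\tilde\Sigma=\frac1n\sum_i\omega_i\tilde x_i\tilde x_i^T$.

Uncorrupted samples contribute at most $n\sigma^q$ to $\sum_i\omega_i\tau_i$. Every update therefore removes more weight from corrupted samples than from uncorrupted ones. The uncorrupted samples thus lose at most $\eta n$ in total. At termination, Theorem 3.3 gives
$$\frac1n\sum_i\omega_i\langle\tilde x_i,u\rangle^q\le2\Gamma_0^q\sigma^q\quad\text{for all unit }u.$$

Let $\mathcal B$ be the set of corrupted indices. Put $c_i=1$ on $\mathcal B$ and $c_i=1-\omega_i$ elsewhere, so that $\sum_ic_i\le2\eta n$. For a unit vector $u$,
$$u^T\Big(\tilde\Sigma-\frac1n\sum_ix_ix_i^T\Big)u=\frac1n\sum_{i\in\mathcal B}\omega_i\langle\tilde x_i,u\rangle^2-\frac1n\sum_ic_i\langle x_i,u\rangle^2 .$$
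Both sums on the right are nonnegative. By Hölder's inequality, the first is at most $2^{2/q}\Gamma_0^2\sigma^2\eta^{1-2/q}$ and the second is at most $\sigma^2(2\eta)^{1-2/q}$. Their difference is therefore at most $2\Gamma_0^2\sigma^2\eta^{1-2/q}$ in absolute value. $\square$
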